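# Convergence of SNORE Prox without a Lipschitz Denoiser: Logarithmic Floors and Rare Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** SNORE Prox restores an image by alternating a proximal step on the data-fidelity with the denoising of a re-noised iterate. With a constant step-size $\delta$, it is known to approach stationarity up to an error floor of order $L^3\delta$, where $L$ is the Lipschitz constant of the denoiser. For the exact MMSE denoiser, $L$ depends on the prior and may be infinite. We ask which floor can be guaranteed for all priors at once. We prove that it tends to zero with $\delta$, but only at a rate between $1/\log^2(1/\delta)$ and $1/\log(1/\delta)$. We then show that taking a long step with probability of order $\delta^2$ restores a floor linear in $\delta$ and in the dimension, with no dependence on $L$. This floor is optimal up to a numerical constant.

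**Keywords:** Image restoration, plug-and-play, stochastic optimization, MMSE denoiser

## 1 Introduction

**Restoration with a stochastic denoising prior.** Stochastic deNOising REgularization (SNORE) [12] estimates an image $x\in\mathbb R^d$ by minimizing
$$F(x)=f(x)+\frac{\lambda}{\sigma^2}\,\mathbb E\,h_\sigma(x+\sigma z),\qquad z\sim\mathcal N(0,I_d).$$
Here $f$ is the data-fidelity, $\lambda>0$ is a weight, and $D_\sigma=\mathrm{Id}-\nabla h_\sigma$ is a denoiser of level $\sigma$. The proximal variant, with step-sizes $\gamma_k>0$ and independent standard Gaussian vectors $z_k$, reads
$$x_{k+1}=\mathrm{Prox}_{\gamma_k f}\Big(x_k-\frac{\gamma_k\lambda}{\sigma^2}\big(x_k-D_\sigma(x_k+\sigma z_{k+1})\big)\Big).\tag{SNORE Prox}$$
Throughout, $x_0$ is deterministic and $\Delta=F(x_0)-\inf F$. For $\gamma_k=\delta$, Renaud, Hermant and Papadakis [11, Proposition 1] proved a bound of the form
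$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{A\Delta}{\delta N}+\omega(\delta)\qquad\text{for all }N\ge1,\tag{1}$$
with $A$ bounded as $\delta\to0$. We call $\omega(\delta)$ the *floor*. Their result requires an $L$-Lipschitz denoiser and $\delta=O(1/L)$. For large $L$, it gives a floor of order $L^3\delta$.

**The ideal denoiser has no universal Lipschitz constant.** The denoiser that motivates SNORE is the minimum mean square error (MMSE) denoiser of a prior $p$. Its Jacobian is the posterior covariance divided by $\sigma^2$, which is large between two modes of $p$. The uniform prior on $\{0,1\}^d$ has $L=1/(4\sigma^2)$, and a prior with support $\{2^j:j\in\mathbb N\}$ has $L=\infty$. The variance of the stochastic gradient is also large between modes. This leads to the question studied here:

*What floor does SNORE Prox guarantee when nothing is assumed on the prior?*

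**Earlier work.** Table 1 lists the closest results. Deterministic Plug-and-Play with an MMSE denoiser has rates that need no bound on $L$ [10], but there is no variance to control in that setting. When $f$ and $h_\sigma$ are bounded below, one may turn to the theory of stochastic gradient descent under expected smoothness [7]. Its bound carries a factor exponential in $N\delta^2$, so it is not of the form (1).

| Reference | Condition on the denoiser | Step-sizes | Guarantee |
|---|---|---|---|
| [12] | MMSE, polynomial growth | square summable | asymptotic, on bounded runs |
| [6] | Lipschitz, annealed $\sigma$ | square summable | stationarity, with a rate |
| [8] | MMSE, bounded stochastic gradient | constant per stage | floor depending on smoothness and variance bounds |
| [11] | $L$-Lipschitz | constant | floor $O(L^3\delta)$ |
| this paper | weakly monotone | constant | floor $O(1/\log(1/\delta))$ |
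| this paper | weakly monotone | constant, with rare long steps | floor $O(\delta)$ |

*Table 1. Guarantees for SNORE-type algorithms. The last two rows are uniform over all priors.*

We view $F$ as a difference of a smooth function and a convex one, and linearize the convex part as in DC programming [9]. We also use the standard fact that Gaussian smoothing increases a convex function [2]. Long or random steps are known to accelerate deterministic convex optimization [1, 4]. Their role here is different: they replace a bound on the variance.

**Contributions.** **(a)** In Section 3, we show that rare long steps give an optimal floor independent of $L$ (Propositions 1 and 2). **(b)** In Section 4, we show that the floor of the unmodified algorithm, uniformly over priors, is at most of order $1/\log(1/\delta)$ (Proposition 3) and at least of order $1/\log^2(1/\delta)$ (Proposition 4). **(c)** We deduce that no tuning of a constant step-size matches long steps in the worst case (Corollary 3).

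## 2 Convergence analysis: one iteration

We replace the Lipschitz condition by a one-sided one.

**Assumption 1.** *$D_\sigma=\mathrm{Id}-\nabla h_\sigma$, where $h_\sigma$ is $C^1$ and $D_\sigma$ has at most polynomial growth. There is $\kappa\ge0$ such that*
$$\langle D_\sigma(x)-D_\sigma(x'),x-x'\rangle\ge-\kappa\|x-x'\|^2\qquad\text{for all }x,x'.$$

The growth condition only ensures that expectations are finite. It enters none of the constants. An $L$-Lipschitz gradient-step denoiser [5] satisfies Assumption 1 with $\kappa\le L$.

The MMSE denoiser of *every* probability measure $p$ satisfies it with $\kappa=0$. Indeed, by Tweedie's formula [3], it is the gradient of
$$U(x)=\sigma^2\log\int\exp\Big(\frac{\langle x,w\rangle-\|w\|^2/2}{\sigma^2}\Big)\,p(dw).$$
This function is convex and at most $\|x\|^2/2$. Hence $\nabla U$ grows at most linearly, and we may take $h_\sigma=\|\cdot\|^2/2-U\ge0$.

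**Assumption 2.** *$\nabla f$ is $M$-Lipschitz and $F$ is bounded below.*

These conditions are also used for (1) in [11]. We set
$$\Lambda=M+\frac{\lambda(1+\kappa)}{\sigma^2},\qquad \bar\delta=\frac1{8\Lambda}.$$
All step-sizes are at most $\bar\delta$, so the proximal map is single-valued.

**Normalization.** Dividing $x$ by $\sigma$ and $F$ by $\Lambda\sigma^2$, and multiplying step-sizes by $\Lambda$, gives an instance of the same algorithm with $\sigma=\Lambda=1$. Lemmas and proofs are written in these units unless stated otherwise.

The function $\phi=\lambda\big(\frac{1+\kappa}2\|\cdot\|^2-h_\sigma\big)$ is convex. With $\Phi(x)=\mathbb E\phi(x+z)$, we have $F=q-\Phi$, where $\nabla q$ is $1$-Lipschitz. Fix a point $x$ and define
$$\psi(v)=\phi(x+v)-\Phi(x)-\langle\nabla\Phi(x),v\rangle,\qquad \xi=\nabla\psi(z),$$
$$G=\nabla F(x),\qquad V=\mathbb E\|\xi\|^2,\qquad S=\|G\|^2+V+d.$$
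Thus $\psi$ is convex, $\mathbb E\psi(z)=0$ and $\mathbb E\xi=0$. We also use the Bregman divergence of $\Phi$ at $x$, which is the deterministic function
$$B(v)=\Phi(x+v)-\Phi(x)-\langle\nabla\Phi(x),v\rangle=\mathbb E\psi(z+v)\ge0.$$
Let $x+u$ be the result of one iteration from $x$ with step-size $\gamma$ and noise $z$. The optimality condition of the proximal map reads
$$u=\gamma(\xi-G-\lambda\kappa z-\varepsilon),\qquad \varepsilon=\nabla f(x+u)-\nabla f(x),\tag{2}$$
where $\|\varepsilon\|\le\|u\|$ and $\lambda\kappa\le1$.

**Lemma 1.** *Under Assumptions 1 and 2, for $\gamma\le1/8$, we have $\mathbb E\|u\|^2\le\frac{64}{49}\gamma^2S$ and*
$$\mathbb EF(x+u)-F(x)\le-\frac{3\gamma}4\|G\|^2+2\gamma^2(V+d)-\mathbb EB(u),\tag{3}$$
$$\mathbb EF(x+u)-F(x)\le-\frac\gamma2\|G\|^2-\frac\gamma3(V+d)+\frac d\gamma.\tag{4}$$

Without its last term, (3) is the usual descent inequality, in which variance is a cost. In (4), variance is a *gain*. The price is the term $d/\gamma$, which is affordable only for a long step.

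*Proof.* Since $\nabla\psi$ is monotone, $\mathbb E\langle\xi,z\rangle\ge0$. Hence $\mathbb E\|\xi-G-\lambda\kappa z\|^2\le S$. By (2), $\|u\|\le\frac{\gamma}{1-\gamma}\|\xi-G-\lambda\kappa z\|$, which gives the first claim.

The smoothness of $q$ gives $F(x+u)\le F(x)+\langle G,u\rangle+\frac12\|u\|^2-B(u)$. By (2) and Young's inequality,
$$\mathbb E\langle G,u\rangle\le-\gamma\|G\|^2+\tfrac{\gamma^2}2\|G\|^2+\tfrac12\mathbb E\|u\|^2.$$
Therefore
$$\mathbb EF(x+u)-F(x)\le-\Big(\gamma-\frac{\gamma^2}2\Big)\|G\|^2+\frac{64}{49}\gamma^2S-\mathbb EB(u),\tag{5}$$
and (3) follows from $\gamma\le1/8$.

For (4), we linearize $\psi$ at the point where the denoiser was called. Jensen's inequality and convexity give, for every $z$,
$$B(u)\ge\psi(u)\ge\psi(z)+\langle\xi,u-z\rangle.$$
We take expectations and use (2), the Cauchy–Schwarz inequality and $V\le S$:
$$\mathbb EB(u)\ge\gamma V-(1+\gamma)\sqrt{Vd}-\gamma\sqrt{V\,\mathbb E\|u\|^2}\ge\gamma V-\frac98\sqrt{Vd}-\frac\gamma7S.$$
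Now $\frac{64}{49}\gamma^2+\frac\gamma7\le\frac\gamma3$ and $\frac98\sqrt{Vd}\le\frac\gamma3V+\frac{243}{256}\frac d\gamma$. So the right-hand side of (5) is at most
$$-\Big(\frac{15}{16}-\frac13\Big)\gamma\|G\|^2-\frac\gamma3(V+d)+\Big(\frac{2\gamma^2}3+\frac{243}{256}\Big)\frac d\gamma.$$
This proves (4). ∎

## 3 Convergence analysis: rare long steps

Lemma 1 suggests paying for the variance of short steps with the gain of long ones. Given deterministic nominal step-sizes $\delta_k\in(0,\bar\delta]$, we run SNORE Prox with
$$\gamma_k=\begin{cases}\bar\delta&\text{with probability }(\delta_k/\bar\delta)^2,\\ \delta_k&\text{otherwise.}\end{cases}\tag{6}$$
These choices are independent of each other and of the noise. The rule needs no extra call to the denoiser. For an MMSE denoiser, it needs no information about the prior.

### 3.1 Main result

**Proposition 1.** *Under Assumptions 1 and 2, let $R_N=\Delta+512\,d\sigma^2\Lambda^3\sum_{k<N}\delta_k^2$. With the step-sizes (6),*
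$$\sum_{k<N}\frac{\delta_k}2\,\mathbb E\|\nabla F(x_k)\|^2\le R_N,\qquad\sum_{k<N}\mathbb E\|x_{k+1}-x_k\|^2\le\frac{4R_N}\Lambda.$$

These are the counterparts, free of $L$, of the gradient and residual estimates of [11].

*Proof.* Condition on $x_k=x$, and write $\mathbb E_k$ for the conditional expectation. The long step $\gamma=1/8$ has probability $64\delta_k^2$. We apply (4) to it, and (3) with $B\ge0$ to the short step. In both cases the gradient term is at most $-\frac{\delta_k}2\|G\|^2$. Hence
$$\begin{aligned}\mathbb E_kF(x_{k+1})-F(x_k)&\le-\frac{\delta_k}2\|G\|^2+2\delta_k^2(V+d)+64\delta_k^2\Big(8d-\frac{V+d}{24}\Big)\\&=-\frac{\delta_k}2\|G\|^2-\frac23\delta_k^2(V+d)+512\,d\,\delta_k^2.\end{aligned}\tag{7}$$
Taking expectations and summing gives the first estimate.

The step-size has second moment at most $2\delta_k^2$, so Lemma 1 also gives
$$\mathbb E_k\|x_{k+1}-x_k\|^2\le\frac{128}{49}\delta_k^2S\le4\Big(\frac{\delta_k}2\|G\|^2+\frac23\delta_k^2(V+d)\Big).$$
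Summing (7) again gives the second estimate. ∎

### 3.2 The optimal floor with a constant nominal step-size

Taking $\delta_k=\delta$ in Proposition 1 gives the following bound.

**Corollary 1.** *Under Assumptions 1 and 2, with the step-sizes (6) and $\delta_k=\delta$,*
$$\frac1N\sum_{k<N}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta}{\delta N}+1024\,d\sigma^2\Lambda^3\delta.$$

Optimizing over $\delta\le\bar\delta$ yields $16\Lambda\Delta/N+91\,\sigma\sqrt{d\Lambda^3\Delta/N}$. For MMSE denoisers, the prior appears only through $\Delta$. The improvement over [11] concerns the regime $L\gg1+\kappa+M\sigma^2/\lambda$.

The dependence of the floor on $d$, $\sigma$, $\Lambda$ and $\delta$ cannot be improved.

**Proposition 2.** *Let $M\ge0$, $\lambda,\sigma>0$ and $\kappa=0$. There is a problem satisfying Assumptions 1 and 2, with $\Delta=d\sigma^2\Lambda/4$, such that all step-sizes in $[\delta,\bar\delta]$ chosen independently of the noise give*
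$$\mathbb E\|\nabla F(x_k)\|^2\ge\frac{d\sigma^2\Lambda^3\delta}{24}\qquad\text{for all }k.$$
*If $M=0$, then $f=0$ and the denoiser is the MMSE denoiser of $\mathcal N(0,\sigma^2I_d)$.*

In particular the factor $d$, which is not displayed in the variance estimate of [11], is necessary.

*Proof.* Take $f=\frac M2\|\cdot\|^2$, $D_\sigma=\frac1{2\lambda}\mathrm{Id}$ and $\|x_0\|^2=d$. Then $\nabla F(x)=x/2$ and
$$x_{k+1}=(1-\eta_k)x_k+\eta_kz_{k+1},\qquad\eta_k=\frac{\gamma_k}{2+2\gamma_kM}\ge\frac\delta3.$$
Condition on the step-sizes. The quantity $s_k=\mathbb E\|x_k\|^2/d$ satisfies $s_{k+1}\ge(1-2\eta_k)s_k+\eta_k\delta/3$. By induction, $s_k\ge\delta/6$. ∎

### 3.3 Square-summable step-sizes

Proposition 1 also has a consequence for the algorithm without long steps.

**Corollary 2.** *Under Assumptions 1 and 2, let $\gamma_k=\delta_k<\bar\delta$ be deterministic, with $\sum\delta_k^2<\infty$ and $\sum\delta_k=\infty$. Then $\sum_k\delta_k\mathbb E\|\nabla F(x_k)\|^2<\infty$, and $\liminf_k\|\nabla F(x_k)\|=0$ almost surely.*

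*Proof.* Under rule (6), the event that no long step occurs is independent of the noise and has probability $\Pi=\prod_k(1-\delta_k^2/\bar\delta^2)>0$. On this event the two algorithms coincide. The series is therefore at most $2\sup_NR_N/\Pi$. In particular $\sum\delta_k\|\nabla F(x_k)\|^2$ is almost surely finite, which gives the last claim. ∎

## 4 Convergence analysis: short steps only

We now return to the constant step-size algorithm of [11].

### 4.1 A logarithmic floor for every prior

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $C_d$, depending only on $d$, such that for every $x$ and every $\gamma\le1/8$,*
$$\mathbb EF(x+u)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2+\frac{C_d\,\gamma}{\log(1/\gamma)}.$$

The proof is in Appendix A. It shows that a very large variance forces $\Phi$ to be so curved that $\mathbb EB(u)$ absorbs the variance term in (3). Summing over the iterations gives the following result.

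**Proposition 3.** *Under Assumptions 1 and 2, with $\gamma_k=\delta\le\bar\delta$,*
$$\frac1N\sum_{k<N}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta}{\delta N}+\frac{2C_d\,\sigma^2\Lambda^2}{\log(1/(\Lambda\delta))}.$$

Lemma 2 likewise gives $\min_{k<N}\mathbb E\|\nabla F(x_k)\|^2\to0$ for any deterministic step-sizes with $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Square summability is not needed.

### 4.2 A logarithmic floor cannot be avoided

The lower bound uses the denoising of binary images. We take
$$\sigma=1,\quad\lambda=\tfrac12,\quad f(x)=\tfrac14\|x-y\|^2,\quad p\text{ uniform on }\{-a,a\}^d,\tag{8}$$
with the MMSE denoiser, so that $\Lambda=1$. After an affine change of units, the prior is the uniform law on $\{0,1\}^d$ and the denoising level is $1/(2a)$.

**Proposition 4.** *Let $0<\delta\le\delta'\le1/8$ and $N\ge1/\delta$ satisfy $80\,\delta'\log(1/\delta')\log N\le1$. There are $a$, $y$ and $x_0$ in (8), with $\Delta\le d/\delta'^2$, such that all step-sizes in $[\delta,\delta']$ chosen independently of the noise give*
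$$\min_{0\le k\le N}\mathbb E\|\nabla F(x_k)\|^2\ge2^{-15}\,\frac{\delta}{\delta'}\,\frac{d}{\log(1/\delta')\log N}.$$

Take $\delta'=\delta$ and $N=\lceil\delta^{-4}\rceil$. Then $\Delta/(\delta N)\le d\delta$. So any bound (1) that holds for all priors, with $A$ and $\omega$ independent of the prior, must satisfy
$$\omega(\delta)\ge\frac{c\,d}{\log^2(1/\delta)}$$
for small $\delta$, with a numerical constant $c>0$. On the same instance and with the same nominal step-size, Corollary 1 gives $O(d\delta)$.

The case $\delta'>\delta$ shows that the long steps have to be long. Occasional steps of size $\delta^\alpha$, with $0<\alpha<1$, cannot produce a floor linear in $\delta$.

*Proof.* We condition on the step-sizes. The problem separates over pixels, so it suffices to treat $d=1$. Set
$$T=\sqrt{2\log(1/\delta')},\qquad\mu=\frac1{6T},\qquad J=\frac1{20\,T\log N},\qquad a=\frac J{\delta'}.$$
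The hypotheses give $T\ge2$, $N\ge8$, $J\le\mu$ and $a\ge2T$.

With $\ell(v)=1/(1+\mathrm e^{-v})$, the denoiser is $D_\sigma(v)=-a+2a\,\ell(2av)$. Write $y=a-2b$ and use the coordinate $X=x+b$. Let
$$Y=a\,\ell\big(2a(X-b+z)\big)\in(0,a),\qquad m(X)=\mathbb EY.$$
Then $F'(X)=X-m(X)$, and one iteration maps $X$ to
$$X^+=(1-\eta_k)X+\eta_kY,\qquad\eta_k=\frac{\gamma_k}{1+\gamma_k/2}\in[\delta/2,\delta'].$$
Choose $b$ such that $m(0)=\mu$, and start at $X_0=0$. All iterates are nonnegative. Since $F'<0$ on $(-\infty,0]$ and $F'(X)\ge X-a$, we have $\Delta\le a^2/2\le1/\delta'^2$.

**Step 1: a well with large variance.** The function $m$ is increasing, and $m'=\mathbb E[Yz]$. For $X\ge0$, we have $a/m\le a/\mu\le1/\delta'=\mathrm e^{T^2/2}$. Jensen's inequality for the probability weight $Y/m$ gives
$$\exp(Tm'/m)\le\mathbb E[Y\mathrm e^{Tz}]/m\le(a/m)\,\mathrm e^{T^2/2}\le\mathrm e^{T^2}.$$
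Thus $m'\le Tm$. On $I=[0,1/T]$, it follows that $\mu\le m\le\mathrm e\mu$ and $\frac12\le F''\le1$. So $F'$ has a zero $X^*\in[\mu,1/(2T)]$, and $|F'(X)|\ge|X-X^*|/2$ on $I$.

The identity $\ell^2=\ell-\ell'$ gives $\mathbb EY^2=am-m'/2$. Hence, on $I$,
$$\operatorname{Var}Y\ge m(a-T/2-m)\ge a\mu/2.\tag{9}$$

**Step 2: the iterates stay in the well.** Let $\nu$ be the first index with $X_\nu>1/T$. We claim that
$$\mathbb E[\mathrm e^{\theta X_k};\nu\ge k]\le\mathrm e^{0.6\,\theta/T}\qquad\text{for all }\theta\in[0,1/(2J)].$$
This holds for $k=0$. We have $\theta\eta_kY\le1/2$, and $\mathrm e^w\le1+1.3w$ on $[0,1/2]$. On $\{\nu>k\}$, therefore,
$$\mathbb E_k\mathrm e^{\theta\eta_kY}\le\exp(1.3\,\theta\eta_k\mathrm e\mu)\le\exp(0.6\,\theta\eta_k/T).$$
The induction hypothesis at $(1-\eta_k)\theta$ then gives the claim for $k+1$. By Markov's inequality with $\theta=1/(2J)$,
$$\mathbb P(\nu=k)\le\exp\big(-1/(5JT)\big)=N^{-4}.$$

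**Step 3: the iterates keep fluctuating.** Let $s_k=\mathbb E[(X_k-X^*)^2;\nu>k]$. For $X\in I$, Step 1 gives
$$\mathbb E(X^+-X^*)^2\ge(1-2\eta_k)(X-X^*)^2+\eta_k^2a\mu/2.$$
On $\{\nu=k+1\}$, we have $0\le X_{k+1}-X^*\le1/T+J-X^*\le1/T$. Also $\mathbb P(\nu>k)\ge1/2$ for $k\le N$. Consequently
$$s_{k+1}\ge(1-2\eta_k)s_k+\frac{\eta_k^2a\mu}4-\frac1{T^2N^4}\ge(1-2\eta_k)s_k+\frac{\eta_k^2a\mu}8.$$
The last inequality uses $a\mu\ge1/3$, $\eta_k\ge1/(2N)$ and $T^2N^2\ge256$.

Since $s_0\ge\mu^2\ge\delta a\mu$ and $\eta_k\ge\delta/2$, induction gives $s_k\ge\delta a\mu/32$ for $k\le N$. Finally,
$$\mathbb EF'(X_k)^2\ge\frac{s_k}4\ge\frac{\delta}{\delta'}\,\frac1{30720\,\log(1/\delta')\log N}.\qquad∎$$

**Remark 1.** The order $\gamma/\log(1/\gamma)$ in Lemma 2 is sharp. For small $\gamma$, apply Step 1 with $\delta'=\gamma$ and $J=\mu$. One iteration from $X^*$ stays in $I$. By (9) and $F''\ge1/2$, it increases $F$ by at least $\gamma\mu^2/32$ in expectation.

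### 4.3 Tuning the step-size does not help

The instance of Proposition 4 depends on $\delta$, so one could hope to avoid it by choosing $\delta$ well. This fails even when the horizon and a bound on $\Delta$ are known.

Let $\mathcal P_N$ be the class of problems with $\sigma=1$, $\lambda=1/2$, an MMSE denoiser, a convex quadratic $f\ge0$ with $\frac12$-Lipschitz gradient, and $\Delta\le dN^{2/3}$. On this class we take $\Lambda=1$.

**Corollary 3.** *Let $N\ge8$. Rule (6) with $\delta_k=N^{-1/6}/8$ gives, for every problem in $\mathcal P_N$,*
$$\min_{k\le N}\mathbb E\|\nabla F(x_k)\|^2\le144\,d\,N^{-1/6}.$$
*For every constant step-size $\gamma_k=\delta\in(0,1/8]$, some problem in $\mathcal P_N$ gives*
$$\min_{k\le N}\mathbb E\|\nabla F(x_k)\|^2\ge\frac{2^{-15}\,d}{\log^2N}.$$

*Proof.* The first bound is Corollary 1. For the second, we distinguish three cases.

If $\delta\le N^{-1/3}$, take $f=0$ and the centered Gaussian prior for which $\nabla F(x)=\frac12N^{-2/3}x$. Choose $x_0$ with $\Delta=dN^{2/3}$, so that $\|\nabla F(x_0)\|^2=d$. For $k\le N$,
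$$\|\mathbb E\nabla F(x_k)\|\ge\Big(1-\frac1{2N}\Big)^k\sqrt d\ge\frac{\sqrt d}2.$$

If $N^{-1/3}<\delta\le1/(80\log^2N)$, apply Proposition 4 with $\delta'=\delta$.

If $\delta>1/(80\log^2N)$, apply Proposition 2 with $M=0$, $\lambda=1/2$ and $\sigma=1$. It gives the lower bound $d\delta/192$, which suffices. ∎

## 5 Conclusion

SNORE Prox does not need a Lipschitz denoiser to converge. Without that assumption, however, its worst-case floor with a constant step-size decays only logarithmically (Propositions 3 and 4). Rare long steps restore the optimal linear floor for every prior (Propositions 1 and 2).

We have not determined the exact power of the logarithm, which lies between one and two. By Remark 1, improving the upper bound requires more than a one-step descent inequality for $F$. The constant $C_d$ comes from covering a sphere and is large in high dimension. Our lower bound concerns finite horizons and says nothing about the limit $N\to\infty$ for a fixed prior. Finally, these are worst-case results with unoptimized constants, and we have not tested rule (6) on images.

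## A Proof of Lemma 2

We first bound $B$ from below along a ray. Let $n$ and $H$ be the density and distribution function of a standard normal variable $\zeta$, and let $\bar H=1-H$. Set
$$K_r(s)=\int_0^r\big(H(s)-H(s-w)\big)\,dw=\int_0^r(r-w)\,n(s-w)\,dw.$$
For a unit vector $e$, write $z_\perp=z-\langle e,z\rangle e$ and $\beta_{e,s}(z)=\langle e,\nabla\psi(z_\perp+se)\rangle$.

**Lemma 3.** *For every unit vector $e$ and all $r,s>0$,*
$$B(re)\ge K_r(s)\,\psi(se)/s,\tag{10}$$
$$B(re)\ge\frac{s^2\min(r,s)^3}{12}\,\mathbb E\big[\langle e,\xi\rangle-\beta_{e,s}(z)\,;\,\langle e,z\rangle\ge s\big].\tag{11}$$
*The integrand in (11) is nonnegative on $\{\langle e,z\rangle\ge s\}$.*

*Proof.* For a convex $C^1$ function $\chi$ of polynomial growth on $\mathbb R$, Fubini's theorem gives
$$\mathbb E[\chi(\zeta+r)-\chi(\zeta)-r\chi'(\zeta)]=\int K_r\,d\chi'.\tag{12}$$

For (10), take $\chi(w)=\mathbb E\psi(z_\perp+we)$. Then $\mathbb E\chi(\zeta)=\mathbb E\chi'(\zeta)=0$, and the left-hand side of (12) equals $B(re)$. Since $H$ is log-concave, $K_r/H$ is non-increasing. Hence
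$$B(re)\ge K_r(s)\int_{-\infty}^sH\,d\chi'=K_r(s)\,\mathbb E\big(\chi'(s)-\chi'(\zeta)\big)_+\ge K_r(s)\chi'(s).$$
Convexity gives $0=\mathbb E\chi(\zeta)\ge\chi(s)-s\chi'(s)$, and Jensen's inequality gives $\chi(s)\ge\psi(se)$. This proves (10).

For (11), we may assume $r\le s$, since $B(re)$ is nondecreasing in $r$. For $v\ge s$ and $0\le w\le r$, we have $n(v-w)\ge n(v)\,wv/2$. Together with $n(v)\ge v\bar H(v)$, this yields
$$K_r(v)\ge\frac{r^3s^2}{12}\,\bar H(v).$$
Apply (12) to $\chi(w)=\psi(z_\perp+we)$ for fixed $z_\perp$, and use
$$\int_s^\infty\bar H\,d\chi'=\mathbb E[\chi'(\zeta)-\chi'(s);\zeta\ge s].$$
Averaging over $z_\perp$ gives (11). The integrand is nonnegative because $\chi'$ is nondecreasing. ∎

*Proof of Lemma 2.* Put $t=\sqrt{\log(1/\gamma)}$. By (4), the lemma holds when $\gamma$ exceeds any fixed threshold depending on $d$. We therefore take $\gamma$ small. Below, all thresholds and all terms $o(1)$ depend only on $d$, and $c$ denotes positive numerical constants.

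By (3), it is enough to prove
$$2\gamma^2V\le\frac\gamma4\|G\|^2+\mathbb EB(u)+\frac{C_d\,\gamma}{t^2}.\tag{13}$$
This is immediate unless
$$V\ge\frac1{\gamma t^2}\qquad\text{and}\qquad\|G\|^2\le8\gamma V,$$
which we assume from now on.

**Step 1: sorting the noise.** Write $\hat\xi=\xi/\|\xi\|$. Assign each $z$ to the first of the following sets whose condition it meets:

- $\Omega_0$: $\|\xi\|^2\le V/8$;
- $\Omega_1$: $\gamma\|\xi\|\ge16\|z\|+48\sqrt d$;
- $\Omega_2$: $\|z\|>3t$;
- $\Omega_3$: $\langle\hat\xi,z\rangle\le t/10$;
- $\Omega_4$: all remaining $z$.

For a set $\Omega$, let $V(\Omega)=\mathbb E[\|\xi\|^2;\Omega]$. Then $V(\Omega_0)\le V/8$. Since $\exp(-9t^2/2)=\gamma^{9/2}$, we also have
$$V(\Omega_2)\le\gamma^{-2}\,\mathbb E\big[(16\|z\|+48\sqrt d)^2;\|z\|>3t\big]=o(1)\le V/8.$$

On $\Omega_1\cup\Omega_3\cup\Omega_4$, we have
$$\|\xi\|\ge(8\gamma t^2)^{-1/2},\qquad\|G\|\le8\sqrt\gamma\,\|\xi\|,\qquad\|z\|\le\max(\gamma\|\xi\|,3t).$$
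So (2) gives $\|u/\gamma-\xi\|=o(1)\|\xi\|$. Writing $u=re$ with $\|e\|=1$, we obtain on these three sets
$$\gamma\|\xi\|/2\le r\le2\gamma\|\xi\|,\qquad\|e-\hat\xi\|\le1/200.\tag{14}$$

**Step 2: on $\Omega_1\cup\Omega_3$, each sample pays for its own variance.** For every $v$, convexity gives $\psi(v)\ge\mathbb E[\psi(z)+\langle\xi,v-z\rangle]\ge-\sqrt{Vd}$. Outside $\Omega_0$, we have $\sqrt{Vd}\le3\sqrt d\,\|\xi\|$. Thus, for $z\in\Omega_1\cup\Omega_3$ and $s>0$,
$$\psi(se)\ge\psi(z)+\langle\xi,se-z\rangle\ge\|\xi\|\big(s/2-\langle\hat\xi,z\rangle-3\sqrt d\big).$$
By (10),
$$B(u)\ge K_r(s)\|\xi\|/4\qquad\text{whenever }s>0\text{ and }s\ge4\langle\hat\xi,z\rangle+12\sqrt d.$$

On $\Omega_1$, take $s=r/2\ge1$. Then $K_r(s)\ge s(H(s)-1/2)\ge s/4$, so $B(u)\ge\gamma\|\xi\|^2/64$.

On $\Omega_3$, take $s=t/2$. Then $K_r(s)\ge\frac12n(s)\min(r,r^2)$ and $n(s)=\gamma^{1/8}/\sqrt{2\pi}$, so
$$B(u)\ge c\,\gamma^{1/8}\min(1/\gamma,\|\xi\|)\;\gamma^2\|\xi\|^2.$$

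In both cases, $B(u)\ge16\gamma^2\|\xi\|^2$ for small $\gamma$. This proves (13) if $V(\Omega_1\cup\Omega_3)\ge V/8$. We may therefore assume $V(\Omega_4)\ge V/2$.

**Step 3: on $\Omega_4$, samples with similar directions pay for each other.** Partition the unit sphere into $n_d$ Borel cells of diameter at most $1/100$, where $n_d$ depends only on $d$. There is a set $W\subset\Omega_4$ on which $\hat\xi$ lies in a single cell and such that $V(W)\ge V/(2n_d)$.

Set $s=t/40$ and fix $z\in W$, with its increment $u=re$. Since $z\notin\Omega_1\cup\Omega_2$, (14) gives $r\le100t$. For every $z'\in W$, with $\xi'=\nabla\psi(z')$, we have $\|e-\hat\xi'\|\le1/60$. Hence
$$\langle e,z'\rangle\ge\frac t{10}-\frac{3t}{60}=2s,\qquad\langle e,\xi'\rangle\ge\frac{\|\xi'\|}2.$$
Let $W_e=\{z'\in W:\beta_{e,s}(z')\le\|\xi'\|/4\}$.

For a standard Gaussian $z'$, the variable $\beta_{e,s}(z')$ is independent of $\langle e,z'\rangle$. It is at most $\|\xi'\|$ when $\langle e,z'\rangle\ge s$. Thus $\bar H(s)\,\mathbb E[(\beta_{e,s})_+^2]\le V$, and
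$$V(W\setminus W_e)\le16\,\bar H(2s)\,\mathbb E[(\beta_{e,s})_+^2]\le16\,\frac{\bar H(2s)}{\bar H(s)}\,V=o(1)V.$$
So $V(W_e)\ge V/(4n_d)$ for small $\gamma$.

Put $Q=\mathbb E[\|\xi\|^3;W]\in(0,\infty)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\|\xi'\|;W_e]\ge\frac{V^2}{16\,n_d^2\,Q}.$$
On $W_e$, the integrand of (11) is at least $\|\xi'\|/4$. Moreover $\min(r,s)\ge r/4000$. Therefore (11) and (14) give
$$B(u)\ge c\,t^2\gamma^3\|\xi\|^3\,\frac{V^2}{n_d^2\,Q}\qquad\text{for every }z\in W.$$
Integrating over $W$ yields $\mathbb EB(u)\ge c_d\,t^2\gamma^3V^2$, with $c_d=c/n_d^2$. Young's inequality now gives
$$2\gamma^2V\le c_d\,t^2\gamma^3V^2+\frac{\gamma}{c_d\,t^2}\le\mathbb EB(u)+\frac\gamma{c_d\,t^2},$$
which proves (13). ∎
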